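# Optimal Deterministic Data Encoding for Straggler Mitigation

Claude

*Autonomous unpublished manuscript*

## Abstract

In encoded distributed optimization, a dataset with $n$ rows is multiplied by a tall matrix and split over $m$ nodes, and the server sums whichever gradients arrive first. The worst-case guarantees require every large set of nodes to hold a well-conditioned part of the encoding matrix. We construct, deterministically and in polynomial time, tight frames of any constant redundancy in which *every* set of nodes is as well conditioned as in a Haar random frame, up to an arbitrarily small error. No tight frame does better. The construction needs $n$ to be only polynomial in $m$, and it encodes a column in $O(n\log m)$ operations. The main step is a general derandomization theorem: we compute unitary matrices of size $\mathrm{poly}(n)$ that have the operator norms of free Haar unitaries, simultaneously for all bounded-degree polynomials with $n\times n$ matrix coefficients.

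## 1 Introduction

Karakus, Sun, Diggavi and Yin [1] proposed a simple defense against slow nodes in distributed least squares. To minimize
$$f(w)=\|Xw-y\|^2, \tag{1}$$
where $X$ has $n$ rows, one stores $(SX,Sy)$ across $m$ nodes, where $S$ has $\beta n$ rows. An ordinary gradient method then runs on the encoded data and ignores late nodes. Nothing is decoded.

The convergence theorems of [1] cover arbitrary delay patterns, provided that $S$ satisfies a spectral condition on all large sets of nodes. In [1] this condition is verified for random matrices. For the deterministic codes proposed there the evidence is numerical, and the journal version [2] points out the difficulty of proving it for deterministic matrices. This leaves the basic design question open: how well can a tight frame of redundancy $\beta$ do, and can a deterministic code do that well? We answer it for datasets whose size is a sufficiently large polynomial in $m$.

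We make three contributions. (i) We construct deterministic tight frames with fast encoding that attain the spectral edges of Haar random frames on all $2^m$ sets of nodes at once (Theorem 1). (ii) A short converse shows that these edges cannot be improved (Proposition 1), so the constants in Theorem 1 are exactly optimal. (iii) We construct deterministic unitaries that imitate free unitaries against all matrix coefficients of polynomially related size (Theorem 2). This is the main technical result. The polynomials in our bounds have very large degree, so the codes are not practical as they stand.

**Related work.** Random encodings for this framework are studied further in [3]. Exact gradients can be recovered if the server interpolates [4], which is a different model. The Haar edges are those of Wachter's MANOVA law [5, 6]. Their optimality is suggested by the moment inequalities for random subframes in [7]. Frames that tolerate all erasure patterns are studied in [8].

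Deterministic restricted isometries beyond the square-root bottleneck appear in [9, 10], at sublinear sparsity, and block versions that beat coherence estimates appear in [11]. The explicit embeddings and uncertainty relations of [12, 13, 14] have redundancy or distortion that grows with the dimension. We know of no earlier deterministic construction that attains the Haar edges with $n$ polynomial in $m$.

Norms of polynomials in random unitaries converge to their free values [15, 6]. For one polynomial at a time, this persists with very large coefficients [16, 17]. The closest predecessor of Theorem 2 is due to O'Donnell and Wu [18], who give a deterministic construction for coefficients of *constant* size. Our application needs exponentially many polynomials, with coefficients of growing size.

We borrow several ideas. Combining unbiased bases with extractors is due to Indyk [12], and small inner codes are used in [13]. Pseudorandom signings of graphs come from [19, 20], condensing by incidence bounds from [21], and linearization from [22, 16]. Our use of several seed registers resembles the wide replacement product [23].

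## 2 Encoded Optimization Framework

The rows of $S$ are divided into blocks $S_1,\dots,S_m$, and node $i$ stores $(S_iX,S_iy)$. For $A\subseteq[m]$, let $S_A$ be the stack of the blocks in $A$, and let $\eta=|A|/m$. If the nodes in $A$ respond, the server obtains the gradient of $\|S_A(Xw-y)\|^2$. After rescaling $S$, the condition of [1, 2] reads
$$(1-\epsilon)I\preceq S_A^\top S_A\preceq(1+\epsilon)I\quad\text{for all }A\text{ with }|A|=\eta m. \tag{2}$$
We call $S$ a *tight frame* if $S^\top S=I$. Tight frames preserve the optimum of (1) when no node is late.

For $x,y\in[0,1]$, define
$$\sigma(x,y)=\sin^2\Big(\min\big\{\arcsin\sqrt x+\arcsin\sqrt y,\ \tfrac\pi2\big\}\Big),$$
$$\lambda_+(\eta)=\sigma(\eta,1/\beta),\qquad \lambda_-(\eta)=1-\sigma(1-\eta,1/\beta).$$
For $0<\eta<1$, these are the limiting extreme eigenvalues of $S_A^\top S_A$ for a Haar random tight frame [5, 6]. We have $\lambda_-(\eta)>0$ exactly when $\beta\eta>1$.

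All algorithms below are deterministic. To *compute* a matrix means to output a description from which its entries can be evaluated in time polynomial in its size and the number of digits. Implied constants and exponents may depend on the parameters declared fixed. We write $1_B$ for the coordinate projection onto a set $B$, and we omit identity factors when no confusion can result.

## 3 Spectral Guarantees and Optimality

**Theorem 1.** *Fix $\beta>1$ and $\delta>0$. There is a constant $C$ such that, for all $m\ge2$ and $n\ge m^C$, one can compute in time $\mathrm{poly}(n)$ a real tight frame $S$ with $n$ columns and at most $\beta n/m$ rows per node that satisfies*
$$\big(\lambda_-(|A|/m)-\delta\big)I\preceq S_A^\top S_A\preceq\big(\lambda_+(|A|/m)+\delta\big)I\quad\text{for every }A\subseteq[m].$$
*Multiplying a vector by $S$ takes $O(n\log m)$ arithmetic operations.*

The matrix is given in Section 4 and analyzed in Appendix B. One code serves all values of $\eta$, so the server may change how many nodes it waits for. Both bounds are best possible, as we show in Appendix C.

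**Proposition 1.** *Fix $\beta>1$ and $0<\eta<1$, and let $k/m\to\eta$ as $m\to\infty$. Every tight frame with at most $\beta n$ rows, divided arbitrarily into $m$ blocks, satisfies*
$$\max_{|A|=k}\lambda_{\max}(S_A^\top S_A)\ge\lambda_+(\eta)-o(1),\qquad \min_{|A|=k}\lambda_{\min}(S_A^\top S_A)\le\lambda_-(\eta)+o(1),$$
*uniformly in $n$ and $S$.*

**Corollary 1.** *Let $1/\beta<\eta<1$ and $\epsilon^*=\frac{\lambda_+(\eta)-\lambda_-(\eta)}{\lambda_+(\eta)+\lambda_-(\eta)}$. If $\epsilon<\epsilon^*$ and $m$ is large, no multiple of a tight frame of redundancy $\beta$ satisfies (2). If $\epsilon^*<\epsilon<1$, a multiple of the matrix of Theorem 1, with $\delta$ small, does. In that case, for all data and all $|A|=\eta m$, any minimizer $w_A$ of $\|S_A(Xw-y)\|$ satisfies*
$$f(w_A)\le\frac{\min_w f(w)}{1-\epsilon^2}.$$

For example, take $\beta=4$ and let any quarter of the nodes fail. The optimal condition number $\lambda_+/\lambda_-$ is $4$. The corresponding value for the Gaussian encoding of [1] is about $13.9$.

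**Generalizations.** Theorem 1 follows from a statement that does not mention frames. Let $\Lambda_d$ be the free group on $g=(g_1,\dots,g_d)$, acting on $\ell^2(\Lambda_d)$ by left translation. A *polynomial of degree $k$* is a sum $\mathcal P=\sum_\omega a_\omega\otimes\omega$ over reduced words $\omega$ of length at most $k$, with matrix coefficients $a_\omega$. It can be evaluated on $g$, or on any $d$ unitaries.

**Theorem 2.** *Fix $d,k$ and $\delta>0$. For every $n$, one can compute in time $\mathrm{poly}(n)$ unitary matrices $u=(u_1,\dots,u_d)$ of size $\mathrm{poly}(n)$ such that*
$$\big|\,\|\mathcal P(u)\|-\|\mathcal P(g)\|\,\big|\le\delta$$
*for every polynomial $\mathcal P$ of degree $k$ whose coefficients have size at most $n$ and norm at most $1$.*

The proof is in Appendix B. The coefficients may be chosen after seeing $u$. For $d\ge3$ and small $\delta$, the size of $u$ must therefore exceed $n$: the coefficients $a_j=\bar u_j$ give $\|\sum_j a_j\otimes u_j\|=d$, while the free value is $2\sqrt{d-1}$.

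## 4 Code Design

**Averagers.** Unitaries $V_1,\dots,V_h$ on $\mathbb C^m\otimes\mathbb C^b$ form a *$\theta$-averager for $m$ nodes* if
$$\Big\|\frac1h\sum_{t}V_t^*(a\otimes I)V_t-\frac{\operatorname{tr}a}{m}I\Big\|\le\theta\quad\text{for all diagonal }0\preceq a\preceq I.$$
Lemma 1 constructs averagers with $h$ bounded independently of $m$. Stacking the $V_t$ would give a code of redundancy $h$, which is far too large. Instead, we use $t$ as an internal coordinate, which costs no redundancy.

**The encoding matrix.** Let $\mathcal F$ be the unitary $h\times h$ Fourier matrix. Let $\mathcal F_0$ consist of its first $\gamma h$ columns, where $\gamma$ is slightly larger than $1/\beta$. Take $u_1,\dots,u_h$ from Theorem 2, for degree $1$ and coefficients of size $hmb$. Define the isometry
$$S^0=\Big(\bigoplus_{t=1}^hV_t\otimes I\Big)(\mathcal F\otimes I\otimes I)\Big(\bigoplus_{j=1}^hI\otimes u_j\Big)(\mathcal F_0\otimes I\otimes I). \tag{3}$$
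Node $i$ receives the rows whose $\mathbb C^m$-coordinate is $i$. The norm of $S^0_A$ has the form $\|\sum_ja_j\otimes u_j\|$, and the set $A$ enters only through the coefficients $a_j$. Theorem 2 thus handles all sets at once.

**Removing bad seeds.** We outline the construction behind Theorem 2. Lemma 3 gives a polynomial-size list of candidate tuples, indexed by seeds. For any given coefficients, all but a polynomially small fraction of the seeds work. The direct sum over seeds is not enough, since one bad summand spoils its norm.

Lemma 2 gives a *scrambler*, a single unitary that moves every small set of seeds almost entirely off itself. We take a fixed graph of large girth and add its edges one at a time. The edges already present share a seed, which the next edge scrambles. The new edge therefore never joins two bad seeds. Seen from a bad seed, its other end looks like a branch of the infinite tree, so the free bound survives.

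## A Lemmas

We use the following known facts.

* **Extractors [24, Theorem 1.5].** For fixed $\theta>0$ and all $\nu\ge2k$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^\nu\times[m']\to\{0,1\}^k$, with $m'=\nu^{O(1)}$, that has the following property. If $r$ is uniform on any set of at least $2^{2k}$ strings and $i$ is uniform and independent, then $\mathrm{Ext}(r,i)$ is within $\theta$ of uniform in total variation.
* **Incidences [25, Theorem 6.2].** For $0<\alpha<1$ there is $c>0$ such that, for primes $p$, any sets of at most $p^{2\alpha}$ points and $p^{2\alpha}$ lines in $\mathbb F_p^2$ have $O(p^{3\alpha-c})$ incidences.
* **Khintchine inequality [26].** For Hermitian $N\times N$ matrices $M_x$ and uniform signs $s_x$, we have $\mathbb E\operatorname{tr}(\sum s_xM_x)^{2q}\le(2q)^qN\|\sum M_x^2\|^q$.
* **Sample spaces [27, 28].** For fixed $q$, one can compute a $2q$-wise independent space of $N$ signs of size $\mathrm{poly}(N)$. One can also compute a space of size $\mathrm{poly}(N/\zeta)$ with *bias* $\zeta$, meaning that every nonempty product of distinct signs has mean at most $\zeta$ in absolute value.
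* **Girth [29].** For fixed $d$, one can compute $d$ permutations $\pi_j$ of a set of size $2^{O(\ell)}$ such that the graph with edges $x\to\pi_jx$ has undirected girth greater than $\ell$.

For an odd prime $p$, let $F_j$ be the unitary with entries $p^{-1/2}e^{2\pi i(jy^2+ry)/p}$, where $r,y\in\mathbb F_p$. By the Gauss sum formula, the entries of $F_jF_k^*$ have modulus $p^{-1/2}$ when $j\ne k$. If $|B|\le p^{1/3}$, it follows that $\|1_BF_jF_k^*1_B\|\le p^{-1/6}$. Passing to the block Gram matrix, we get, for fixed $J$ and large $p$,
$$\Big\|\sum_{j=1}^JF_j^*1_BF_j\Big\|\le1+Jp^{-1/6}\le2. \tag{4}$$

**Lemma 1.** *Fix $\theta>0$. For every $m$, one can compute in time $\mathrm{poly}(m)$ a $\theta$-averager for $m$ nodes with $h=O(1)$ and $b\le\mathrm{poly}(m)$.*

*Proof.* We first allow exponential time. Take $b=1$ and independent Haar unitaries $V_t$. For a unit vector $x$ and a set $A$, concentration on the sphere shows that $h^{-1}\sum_t\|1_AV_tx\|^2$ is within $\theta/4$ of $|A|/m$, except with probability $2e^{-c\theta^2hm}$. Take a union bound over all $A$ and over a $1/4$-net of at most $9^{2m}$ vectors. By convexity in $a$, a $\theta/2$-averager exists with $h=O(\theta^{-2})$. Exhaustive search over a net of tuples of unitaries then finds a $\theta$-averager in time $\exp(\mathrm{poly}(m))$. This settles bounded $m$.

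Next we reduce $m$ to $m'=(\log m)^{O(1)}$. Use the extractor with $k=\lceil\log_2(m/\theta)\rceil$ and $\nu=6k+4$, and reduce its output modulo $m$. Let $a:\mathbb Z_m\to[0,1]$ have mean $\bar a$. For each $z\in\mathbb Z_m$, the set $B_z$ of strings $r$ with
$$\big|\mathbb E_i\,a(z+\mathrm{Ext}(r,i))-\bar a\big|>2\theta$$
has size less than $2^{2k+1}$. Identify $\mathbb F_p$ with a set of strings, for a prime $p\in[2^{\nu-1},2^\nu]$. Then $|B_z|\le p^{1/3}$.

Let $(W_t)$ be a $\theta'$-averager for $m'$ nodes. In $\mathbb C^{\mathbb Z_m}\otimes\mathbb C^{\mathbb F_p}\otimes(\mathbb C^{m'}\otimes\mathbb C^{b'})$, assign the coordinate $(z,r,i,\cdot)$ to node $z+\mathrm{Ext}(r,i)$. All nodes receive equally many coordinates. Consider the unitaries $I\otimes F_j\otimes W_t$ with $j\le\lceil1/\theta\rceil$. Averaging over $t$ turns the $(z,r)$ block of $a$ into $\bar aI$, with error at most $\theta'+2\theta+1_{B_z}(r)$. By (4), averaging over $j$ reduces the last term to $2\theta$. We obtain a $(\theta'+4\theta)$-averager.

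After two reductions, $(\log\log m)^{O(1)}$ nodes remain, and the exhaustive search takes time $m^{o(1)}$. The total error is $9\theta$. Rescaling $\theta$ finishes the proof. ∎

**Lemma 2.** *Fix $\mu,\tau\in(0,1)$. For large $N$, one can compute in time $\mathrm{poly}(N)$ a unitary $\Phi$ on $\mathbb C^N\otimes\mathbb C^b$, with $b\le\mathrm{poly}(N)$, such that*
$$\|(1_B\otimes I)\Phi(1_B\otimes I)\|\le\tau\quad\text{whenever }|B|\le N^{1-\mu}.$$

*Proof.* **Step 1: a basis.** Let $\theta=\tau/8$, and take a $\theta$-averager $V_1,\dots,V_h$ for $N$ nodes. In $\mathbb C^{\mathbb Z_N}\otimes(\mathbb C^{\mathbb Z_N}\otimes\mathbb C^{b'})\otimes\mathbb C^h$, give the coordinate $(z,i,\cdot,\cdot)$ the label $z+i$. This label will be the $\mathbb C^N$-coordinate in the statement. Let $P$ project onto the labels in $B$.

With $\chi$ ranging over the Fourier basis of $\mathbb C^{\mathbb Z_N}$, the vectors
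$$\varphi_{\chi,y,c}=\chi\otimes h^{-1/2}\sum_te^{2\pi ict/h}\,V_te_y\otimes e_t$$
form an orthonormal basis. Write it as $(\varphi_x)_{x\in\Omega}$, and split $\Omega$ into classes $\Omega_1,\dots,\Omega_h$ according to $c$.

Since $\chi$ has constant modulus, $\langle\varphi_x,P\varphi_x\rangle=|B|/N\le N^{-\mu}$. The compression of $P$ to the span of one class is unitarily equivalent to $\bigoplus_zh^{-1}\sum_tV_t^*1_{B-z}V_t$, so its norm is at most $N^{-\mu}+\theta\le2\theta$. Hence the positive matrices $M_x=P\varphi_x\varphi_x^*P$ satisfy
$$\sum_{x\in\Omega}M_x^2\preceq N^{-\mu}I,\qquad\sum_{x\in\Omega_c}M_x\preceq2\theta I. \tag{5}$$

**Step 2: signs with few bad seeds.** A *symbol of dimension $U$* is a map $v$ from $\Omega$ to the unit sphere of $\mathbb R^U$. If $\Gamma_1,\dots,\Gamma_U$ are anticommuting Hermitian unitaries, then $\Gamma(v(x))=\sum_lv_l(x)\Gamma_l$ is a Hermitian unitary. Define
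$$\mathrm{err}(v)=\sup_\Gamma\max_c\Big\|\sum_{x\in\Omega_c}M_x\otimes\Gamma(v(x))\Big\|.$$
By (5), every symbol has $\mathrm{err}(v)\le2\theta\le1$. The triangle inequality bounds the error of a concatenation:
$$\mathrm{err}\big(J^{-1/2}(v^1,\dots,v^J)\big)\le J^{-1/2}\sum_i\mathrm{err}(v^i). \tag{6}$$

Call $\alpha>0$ *attainable* if the following holds for every fixed $\zeta>0$. One can compute in polynomial time a family $(v_r)_{r\in R}$ of symbols of a common constant dimension, with $N\le|R|\le\mathrm{poly}(N)$, such that for each $B$ only $O(|R|^\alpha)$ seeds $r$ are bad. Here *bad* means $\mathrm{err}(v_r)>\zeta$.

Some $\alpha<1$ is attainable. Indeed, take $U=1$ and $2q$-wise independent signs. By (5) and the Khintchine inequality, the fraction of bad seeds is at most $h(2q)^q|\Omega|N^{-\mu q}\zeta^{-2q}$. This is $O(1/N)$ for a constant $q$ that does not depend on $\zeta$.

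We claim that the infimum $\alpha_*$ of the attainable exponents is $0$. Suppose not. Take $c$ from the incidence bound at $\alpha_*$, decreased so that $c<\alpha_*$. Given $\zeta$, let $J=\lceil4/\zeta^2\rceil$, and take a family with exponent $\alpha_*+c/8$ and accuracy $1/J$. Reindex it by $\mathbb F_p^2$, where $|R|\le p^2\le16|R|$, using each seed at most $16$ times. Its bad set $B'\subseteq\mathbb F_p^2$ has size $O(p^{2\alpha_*+c/4})$.

For $(x,y,z)\in\mathbb F_p^3$, concatenate the symbols with seeds
$$C_i=\big(y+ix,\ z+x(y+ix)\big),\qquad i=1,\dots,J.$$
If at most one $C_i$ lies in $B'$, then (6) bounds the error by $2/\sqrt J\le\zeta$.

For $i\ne j$, the values $C_i=(a,b)$ and $C_j=(a',b')$ determine $(x,y,z)$, and they satisfy $(i-j)(b-b')=(a-a')^2$. Equivalently, the point $(a,(i-j)b-a^2)$ lies on the line with slope $-2a'$ and intercept $(i-j)b'+a'^2$. Distinct seeds give distinct points and distinct lines. Split $B'$ into $O(p^{c/4})$ parts of size at most $p^{2\alpha_*}$, and apply the incidence bound to each pair of parts. Only $O(p^{3\alpha_*-c/2})$ triples have two seeds in $B'$. So $\alpha_*-c/6$ is attainable, which is a contradiction.

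**Step 3: removing the bad seeds.** Take a family with exponent $1/4$ and accuracy $\zeta=\tau/(2h)$. Reindex it by $\mathbb F_p$, where $|R|\le p\le2|R|$, using each seed at most twice. For large $N$, its bad set $B'$ has size at most $p^{1/3}$. Fix matrices $\Gamma_l$ of constant size, and let each class read the seed in its own basis:
$$\Phi=\sum_{c=1}^h\sum_{x\in\Omega_c}\varphi_x\varphi_x^*\otimes(F_c^*\otimes I)\Big(\bigoplus_{r\in\mathbb F_p}\Gamma(v_r(x))\Big)(F_c\otimes I).$$
This is a Hermitian unitary. The matrix $\sum_{x\in\Omega_c}M_x\otimes\Gamma(v_r(x))$ has norm at most $\zeta$ for $r\notin B'$, and at most $2\theta$ for every $r$. By (4),
$$\pm P\Phi P\preceq\sum_{c=1}^h\big(\zeta I+2\theta F_c^*1_{B'}F_c\big)\preceq(h\zeta+4\theta)I=\tau I.\qquad∎$$

A *pencil* in $T$ unitaries is an expression
$$L(U)=c_0\otimes I+\sum_{e=1}^T(c_e\otimes U_e+c_e^*\otimes U_e^*),\qquad c_0=c_0^*.$$

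**Lemma 3.** *Fix $T$. There is a dimension $D=D(n)\le\mathrm{poly}(n)$, depending only on $T$ and $n$, with the following property. For all fixed $C,K$ and $\delta\in(0,1)$, there is $\mu>0$ such that, for large $n$, one can compute in time $\mathrm{poly}(n)$ a set $R$ with $|R|\ge n$ and signed $D\times D$ permutation matrices $v(r)=(v_1(r),\dots,v_T(r))$, $r\in R$, satisfying the following. If a pencil $L$ has coefficients of size at most $n^C$ and norm at most $K$, and $L(g)\succeq\delta I$, then $L(v(r))\succeq\frac\delta2I$ for all but $|R|^{1-\mu}$ seeds $r$.*

*Proof.* Let $\ell=\lceil\log n\rceil$. Take permutations $\pi_1,\dots,\pi_T$ of $[D]$ whose graph has girth greater than $2\ell$. Put a sign on each of its $TD$ edges, and let $v_e$ be the resulting signed permutation matrices.

Set $c=(2T+1)K+2$, $Z=cI-L$ and $\rho=c-\delta\ge1$. Then $Z$ is positive on all unitaries, and $\|Z(g)\|\le\rho$. We need $\|Z(v)\|\le\rho+\delta/2$. Let $q=\lceil C'\log n\rceil$, where the constant $C'$ is chosen below.

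First let the signs be uniform. Consider the covering graph with vertices $(x,O)$, where $O$ is a set of edges, and traversing an edge toggles its membership in $O$. Let $\hat Z$ be $Z$ evaluated on the permutations of this cover. Only walks that use every edge an even number of times survive the expectation. So $\mathbb E\operatorname{tr}Z(v)^q$ is the sum over $x$ of the traces of the diagonal blocks of $\hat Z^q$ at $(x,\emptyset)$. For each $x$, we may compress $\hat Z$ to the ball of radius $q$ around $(x,\emptyset)$. We show that this compression has norm at most $\rho+\delta/4$.

Call $|O|$ the *height* of a vertex, and let $t=\lceil8TK/\delta\rceil$. Given a residue $a$ modulo $t$, delete from the ball all edges between heights $j$ and $j+1$ with $j\equiv a$. We claim that what remains is a forest.

Suppose it has a cycle, starting at $(y,O)$. The first $\ell$ steps of the cycle project to a simple path $\Pi$ in the base graph. Since $(y,O)$ is in the ball, $O$ is the symmetric difference of at most $M=\lceil q/\ell\rceil$ simple paths of length at most $\ell$. The union of $\Pi$ with any one of these is acyclic, by the girth bound, so the two meet in a subpath. Hence membership in $O$ changes at most $2M$ times along $\Pi$. Between changes the height is strictly monotone, so each such stretch has fewer than $t$ steps. This gives $\ell\le(2M+1)t=O(1)$, which is false for large $n$.

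Each tree of the forest embeds, with its labels, in the Cayley tree of $\Lambda_T$. The operator on the forest is therefore a direct sum of compressions of $Z(g)$, and has norm at most $\rho$. Each edge is deleted for exactly one residue $a$. So the average of these $t$ operators is within $2TK/t\le\delta/4$ of the operator on the ball. We conclude that
$$\mathbb E\operatorname{tr}Z(v)^q\le n^CD(\rho+\delta/4)^q.$$

As a polynomial in the signs, $\operatorname{tr}Z(v)^q$ has coefficients whose absolute values sum to at most $n^CD(2c)^q$. Let $R$ be a sample space with bias $(2c)^{-q}$, repeated if necessary so that $n\le|R|\le\mathrm{poly}(n)$. Passing to $R$ changes the expectation by at most $n^CD$. By Markov's inequality, the fraction of failing seeds is at most
$$2n^CD\Big(\frac{\rho+\delta/4}{\rho+\delta/2}\Big)^q\le\frac1n\le|R|^{-\mu}$$
for suitable constants $C'$ and $\mu$. ∎

## B Proofs of Theorem 1 and Theorem 2

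Throughout, we may assume $\delta<1$.

### B.1 Proof of Theorem 1

We use Theorem 2, which is proved next. Choose $0<\theta<1-1/\beta$ so that changing each argument of $\sigma$ by at most $\theta$ changes its value by at most $\delta/2$. Take a $\theta$-averager from Lemma 1. By repeating its members, we may assume that some multiple $\gamma$ of $1/h$ lies in $[1/\beta+\theta/2,\ 1/\beta+\theta]$. Define $S^0$ by (3), using Theorem 2 with accuracy $\delta/6$.

Fix $A$, and put $\eta'=\min\{|A|/m+\theta,1\}$. On $\mathbb C^h\otimes\mathbb C^{mb}$, consider the projections
$$E=(\mathcal F^*\otimes I)\Big(\bigoplus_tV_t^*1_AV_t\Big)(\mathcal F\otimes I),\qquad Q=\mathcal F_0\mathcal F_0^*\otimes I,\qquad\Pi_j=e_je_j^*\otimes I.$$
Every diagonal block of $E$ equals $h^{-1}\sum_tV_t^*1_AV_t$. Therefore $\|\Pi_jE\|^2\le\eta'$, and likewise $\|\Pi_jQ\|^2=\gamma$. By Theorem 2,
$$\|S^0_A\|=\Big\|\sum_jE\Pi_jQ\otimes u_j\Big\|\le\Big\|\sum_jE\Pi_jQ\otimes g_j\Big\|+\frac\delta6.$$
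The last norm is the supremum of
$$\Big|\sum_{j,\omega}\langle\Pi_j\xi'(g_j\omega),\Pi_j\xi(\omega)\rangle\Big|$$
over unit vectors $\xi\in\ell^2(\Lambda_h;\operatorname{ran}Q)$ and $\xi'\in\ell^2(\Lambda_h;\operatorname{ran}E)$.

Call $(j,\omega)$ *cancelling* if the reduced word $\omega$ begins with $g_j^{-1}$. In a cancelling pair, $\omega$ determines $j$. In any other pair, $g_j\omega$ determines $j$. Hence
$$s:=\sum_{\text{cancelling}}\|\Pi_j\xi(\omega)\|^2\le\gamma,\qquad s':=\sum_{\text{others}}\|\Pi_j\xi'(g_j\omega)\|^2\le\eta'.$$
Applying Cauchy–Schwarz to the two kinds of pairs separately bounds the sum by
$$\sqrt{s(1-s')}+\sqrt{(1-s)s'}=\sin\big(\arcsin\sqrt s+\arcsin\sqrt{s'}\big)\le\sqrt{\sigma(\eta',\gamma)}.$$
It follows that $\|S^0_A\|^2\le\lambda_+(|A|/m)+\delta$. Since $S^0$ is an isometry, this bound for the complement of $A$ gives the lower bound for $A$.

Now replace each complex entry by its real $2\times2$ representation. The result has $n_1\le\mathrm{poly}(m)$ columns and $n_1/(\gamma m)$ rows per node. Take the direct sum of $\lceil n/n_1\rceil$ copies and delete the surplus columns. These operations preserve tightness and both spectral bounds. Each node has at most $(n+n_1)/(\gamma m)$ rows, which is at most $\beta n/m$ once $n\ge n_1/(\beta\gamma-1)$.

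Finally, the matrices in Lemmas 1–3, in Section B.2 and in (3) are products of $O(1)$ factors. Each factor is a permutation, a block-diagonal matrix with blocks of size $O(\log m)$, or a direct sum of Fourier transforms of length $\mathrm{poly}(m)$. This gives the encoding time. ∎

### B.2 Proof of Theorem 2

We may assume that $n$ is large.

**Reduction to pencils.** The norm of $\mathcal P$ is the top of the spectrum of $\begin{pmatrix}0&\mathcal P\\\mathcal P^*&0\end{pmatrix}$. Suppose $\mathcal P$ is self-adjoint of degree $2l$, and let $\mathcal B$ be the set of words of length at most $l$. We can write $\mathcal P=\sum_{\omega,\omega'\in\mathcal B}A_{\omega\omega'}\otimes\omega^{-1}\omega'$, where the block matrix $A$ is Hermitian with norm at most a constant $c$.

Let $C_\omega$ be the block columns of $(A+cI)^{1/2}$, and let $\mathcal Q=\sum_\omega C_\omega\otimes\omega$. Then $\mathcal Q^*\mathcal Q=\mathcal P+c|\mathcal B|I$. So $\lambda_{\max}(\mathcal P)=\|\mathcal Q\|^2-c|\mathcal B|$ on every tuple of unitaries.

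Each such step halves the degree, and changes the sizes, norms and required accuracy by constant factors. It therefore suffices to construct $u$ with
$$|\lambda_{\max}(Z(u))-\lambda_{\max}(Z(g))|\le2\delta \tag{7}$$
for every pencil $Z$ whose coefficients $a_0,\dots,a_d$ have size at most $n$ and norm at most $1$.

**The infinite tree.** Put $z=\lambda_{\max}(Z(g))+\delta$ and $H=zI-Z(g)$. Then $\delta I\preceq H\preceq K_0I$, where $K_0=4d+3$. All diagonal blocks of $H^{-1}$ equal one matrix $G$, and $\|G^{-1}\|\le K_0$.

Removing an edge $x\to g_jx$ splits the Cayley tree into two halves. Compress $H$ to the half containing the tail, invert, and let $G_j^-$ be the diagonal block at the tail. Define $G_j^+$ in the same way at the head. Set
$$\Sigma_j^-=a_j^*G_j^+a_j,\qquad\Sigma_j^+=a_jG_j^-a_j^*.$$
These matrices have norm at most $1/\delta$. The Schur complement formula gives $(G_j^\pm)^{-1}=G^{-1}+\Sigma_j^\pm$. Consequently
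$$\begin{pmatrix}\Sigma_j^-+G^{-1}&-a_j^*\\-a_j&\Sigma_j^+\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\Sigma_j^-&-a_j^*\\-a_j&\Sigma_j^++G^{-1}\end{pmatrix}\succeq0. \tag{8}$$

**A finite graph.** Let $\tau=\delta/(4d)$. Take $d$ permutations of a finite set $V$ whose graph has girth at least a large constant, depending only on $d$ and $\delta$. Number its edges $e=1,\dots,T$. Edge $e$ goes from $x_e$ to $y_e$ and has label $j(e)\in[d]$. Write $E_{yx}$ for the matrix units on $\mathbb C^V$.

Any unitaries $U=(U_1,\dots,U_T)$ define unitaries
$$u_j=\sum_{e:\,j(e)=j}E_{y_ex_e}\otimes U_e.$$
For $0\le s\le T$, define the pencil
$$M_s(U)=zI-a_0-\sum_{e\le s}\big(E_{y_ex_e}\otimes a_{j(e)}\otimes U_e+\text{adjoint}\big)-\sum_{e>s}\big(1_{x_e}\otimes\Sigma^-_{j(e)}+1_{y_e}\otimes\Sigma^+_{j(e)}\big).$$
Then $M_T(U)=zI-Z(u)$. The operators $M_s(U)$ and their coefficients have norm at most $K=K_0+2d/\delta$. We need two properties.

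*(a) If $g$ denotes the generators of $\Lambda_T$, then $M_s(g)\succeq\delta I$, and the diagonal block of $M_s(g)^{-1}$ at each point of $V\times\Lambda_T$ is $G$. Moreover, $M_s((W_e\otimes g_e)_e)\succeq\delta I$ for any unitaries $W_e$.*

Indeed, the edges $(x_e,\omega)\to(y_e,g_e\omega)$ make $V\times\Lambda_T$ a disjoint union of copies of the Cayley tree of $\Lambda_d$. The edges with $e\le s$ span subtrees. On each subtree, $M_s(g)$ is exactly the Schur complement of $H$ onto that subtree, so its inverse is a compression of $H^{-1}$. Since the graph is a forest, the $W_e$ can be removed by a unitary change of basis at each vertex.

*(b) Let $x,y$ be the ends of edge $s+1$. If $M_s(U)\succeq\frac\delta2I$, then*
$$M_s(U)\succeq(1_x+1_y)\otimes(G^{-1}-\tau I)\otimes I.$$

To see this, approximate $1/t$ within $\tau'$ on $[\delta/2,K]$ by a polynomial $\psi$, and take the girth larger than $\deg\psi+1$. No walk of length at most $\deg\psi$ joins $x$ to $y$ without using edge $s+1$. So the $(x,y)$ block of $\psi(M_s(U))$ vanishes.

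Along closed walks of that length, the $U_e$ cancel. So the $(x,x)$ and $(y,y)$ blocks have the form $A_x\otimes I$ and $A_y\otimes I$, where $A_x$ and $A_y$ do not depend on $U$. By (a), both are within $\tau'$ of $G$.

Let $J$ be the inclusion of the two vertices. We have shown that $J^*M_s(U)^{-1}J$ is within $2\tau'$ of $\mathrm{diag}(G,G)\otimes I$. Every positive invertible $M$ satisfies $M\succeq J(J^*M^{-1}J)^{-1}J^*$. Since $\|G^{-1}\|\le K_0$, (b) follows for $\tau'$ small in terms of $\tau$ and $K_0$.

**The unitaries.** Let $D$ be given by Lemma 3. We define spaces $\mathcal H_0,\dots,\mathcal H_{T-1}$ in order. At level $s$, apply Lemma 3 for coefficients of norm at most $K$ and size at most
$$|V|\,n\,D^T\prod_{s'<s}\dim\mathcal H_{s'}. \tag{9}$$
This gives a seed set $R_s$, an exponent $\mu_s$ and matrices $v^s_e(r)$. Apply Lemma 2 with $N=|R_s|$, exponent $\mu_s$ and accuracy $\tau/K_0$, to obtain $\Phi_s$ on $\mathbb C^{R_s}\otimes\mathbb C^{b_s}$. Put $\mathcal H_s=\mathbb C^{R_s}\otimes\mathbb C^{b_s}\otimes\mathbb C^D$. Since $T$ is constant, all dimensions are $\mathrm{poly}(n)$.

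Define $U_e=\bigotimes_{s=0}^{T-1}U_e^s$, where
$$U_e^s=\begin{cases}\bigoplus_{r\in R_s}I\otimes v_e^s(r)&\text{if }e\le s,\\ \Phi_s\otimes I&\text{if }e=s+1,\\ I&\text{if }e>s+1.\end{cases}$$
These unitaries do not depend on $Z$.

**Upper bound.** Let $N_s=\sum_{e\le s}(1_{x_e}+1_{y_e})$. We prove by induction that
$$M_s(U)\succeq-2\tau N_s. \tag{10}$$
For $s=0$ this follows from (a), because $M_0$ does not involve $U$.

Assume (10) for some $s<T$. At each level $s'>s$, the unitaries $U_1,\dots,U_{s+1}$ preserve the seed and act trivially on $\mathbb C^{b_{s'}}$. We may therefore fix those seeds and drop those factors. For $e\le s$, we then have
$$U_e=\bigoplus_{r\in R_s}I_{b_s}\otimes W_e\otimes v_e^s(r),$$
where the unitary $W_e$ does not depend on $r$. It acts on the lower levels and on the copies of $\mathbb C^D$ at the higher levels.

Absorb the $W_e$ into the coefficients. This gives $M_s(U)=\bigoplus_rI_{b_s}\otimes L(v^s(r))$ for a pencil $L$ whose coefficients have size at most (9). By (a), $L(g)\succeq\delta I$. By Lemma 3, $L(v^s(r))\succeq\frac\delta2I$ outside a set of at most $|R_s|^{1-\mu_s}$ bad seeds.

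Let $P$ project onto the bad seeds, and let $Q=I-P$. Both commute with $M_s(U)$. Let edge $s+1$ go from $x$ to $y$ with label $j$. Using (10) on the range of $P$ and (b) on the range of $Q$, we get
$$M_s(U)\succeq-2\tau N_s+(1_x+1_y)\otimes(G^{-1}\otimes Q-\tau I).$$
Now add $M_{s+1}(U)-M_s(U)$, which is supported on $x$ and $y$. To obtain (10) for $s+1$, it remains to show that
$$\begin{pmatrix}\Sigma_j^-\otimes I+G^{-1}\otimes Q&-a_j^*\otimes U_{s+1}^*\\-a_j\otimes U_{s+1}&\Sigma_j^+\otimes I+G^{-1}\otimes Q\end{pmatrix}\succeq-\tau I. \tag{11}$$

Conjugate by $\mathrm{diag}(I,U_{s+1})$. This removes the unitary from the off-diagonal blocks. It also replaces the lower $Q$ by $I-P'$, where $P'=U_{s+1}^*PU_{s+1}$. At level $s$ the unitary $U_{s+1}$ acts by $\Phi_s$, so Lemma 2 gives $\|PP'\|\le\tau/K_0$. Any two projections satisfy $\|P+P'\|\le1+\|PP'\|$. Hence $I-P'\succeq P-(\tau/K_0)I$.

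At a cost of $\tau I$, we may thus replace $I-P'$ by $P$. The resulting operator is the first matrix in (8) tensored with $Q$, plus the second tensored with $P$. It is positive semidefinite. This proves (11) and completes the induction.

The errors in (10) accumulate only at the ends of each edge, and $N_T=2dI$. Therefore $zI-Z(u)\succeq-4d\tau I=-\delta I$, which is the upper bound in (7).

**Lower bound.** Let $t=\lceil2d/\delta\rceil$, and root the Cayley tree of $\Lambda_d$. For a residue $a$ modulo $t$, delete the edges between depths $i$ and $i+1$ with $i\equiv a$. The average of the resulting $t$ operators is within $\delta$ of $Z(g)$. So the compression of $Z(g)$ to some subtree of diameter less than $2t$ has an eigenvalue at least $\lambda_{\max}(Z(g))-\delta$.

If the girth exceeds $2t$, this subtree occurs, with its labels, as an induced subgraph on $V$. There the $U_e$ can be removed by a change of basis. Hence $\lambda_{\max}(Z(u))\ge\lambda_{\max}(Z(g))-\delta$. ∎

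## C Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Taking complements reduces the second inequality to the first. Let $S$ have $N\le\beta n$ rows, and put $Y_A=S_A^\top S_A$. If $\max_{|A|=k}\|Y_A\|=1$, there is nothing to prove. Otherwise, take any $\lambda$ strictly between this maximum and $1$. For $|A|\le k$, let $G_A=(\lambda I-Y_A)^{-1}$.

For a uniformly random set $A$ of size $j$, define
$$x_j=\frac1N\sum_i\mathbb E\big[\operatorname{tr}S_iG_AS_i^\top\,\big|\,i\in A\big],\qquad y_j=\frac1N\sum_i\mathbb E\big[\operatorname{tr}S_iG_AS_i^\top\,\big|\,i\notin A\big].$$
Suppose $|A|<k$ and $i\notin A$, and let $B=S_iG_AS_i^\top$. Then $0\preceq B\prec I$ and $S_iG_{A\cup\{i\}}S_i^\top=B(I-B)^{-1}$. So $y_{j-1}<1$ for $1\le j\le k$, and Jensen's inequality gives $x_j\ge y_{j-1}/(1-y_{j-1})$.

The matrix $G_A$ increases with $A$, so the sequence $y_j$ is nondecreasing. Hence some $j<k$ with $j=k-O(\sqrt m)$ satisfies $y_j-y_{j-1}\le m^{-1/2}$. Put $\eta'=j/m$ and $y=y_{j-1}$. Take expectations in $n=\lambda\operatorname{tr}G_A-\operatorname{tr}G_AY_A$, and use $\sum_iS_i^\top S_i=I$:
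$$\frac1\beta\le\frac nN=\lambda(1-\eta')y_j-(1-\lambda)\eta'x_j\le\lambda(1-\eta')y-(1-\lambda)\eta'\frac y{1-y}+m^{-1/2}.$$
Maximizing over $y\in[0,1)$ gives
$$\frac1\beta-m^{-1/2}\le\Big(\sqrt{\lambda(1-\eta')}-\sqrt{(1-\lambda)\eta'}\Big)_+^2=\sin^2\Big(\big(\arcsin\sqrt\lambda-\arcsin\sqrt{\eta'}\big)_+\Big).$$
Thus $\lambda\ge\sigma(\eta',1/\beta-m^{-1/2})=\lambda_+(\eta)-o(1)$. ∎

**Proof of Corollary 1.** The claims about (2) follow from Proposition 1 and Theorem 1 by rescaling. For the last claim, let $Y=S_A^\top S_A$ and $r=Xw_A-y$, and let $r^*$ be the optimal residual of (1). We may assume $r\ne0$.

We have $X^\top Yr=0$, and $r-r^*$ lies in the range of $X$. Hence $\langle r,Yr\rangle=\langle r^*,Yr\rangle\le\|r^*\|\,\|Yr\|$. By (2), $2Y\succeq Y^2+(1-\epsilon^2)I$, so $\langle r,Yr\rangle\ge\sqrt{1-\epsilon^2}\,\|r\|\,\|Yr\|$. Combining the two inequalities gives $\|r\|^2\le\|r^*\|^2/(1-\epsilon^2)$. ∎
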